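# Second-order offline evaluation of learning bandit algorithms via bootstrapped replay

Claude

*Autonomous unpublished manuscript*

## Abstract

Before a recommender system goes online, one wants to know its expected click rate and how far a single deployment may stray from it. The bootstrapped replay method (BRED) of Nicol, Mary and Preux estimates this variability from $T$ logged records. Its $O(1/T)$ guarantee covers only policies that never change, and it assumes an asymptotic expansion. We prove that rate for algorithms that keep learning during all $T$ rounds, on an arbitrary context space, with no expansion assumed. We require the action probabilities to depend smoothly on the history, and we measure the strength of this dependence by a memory exponent $\rho$. With $K$ actions, BRED estimates the standard deviation and the centered quantiles of the click rate within $O(\sqrt K/T)$ when $\rho<1/2$. It estimates the whole standardized distribution, after a continuity correction, at the same rate when $\rho<1/3$. The rate is minimax optimal. No estimator attains it for the standard deviation when $\rho>1/2$, or for the distribution when $\rho>1/3$. A separate argument gives the rate $O(1/T)$ for UCB.

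## 1. Introduction

A news website has little time to discover which stories its readers like. The algorithm that selects the stories therefore spends much of its life learning. Trying such an algorithm on real visitors is costly, so it is usually judged on logs first. Two questions then matter: how many clicks it will collect on average, and how much that number will fluctuate.

Nicol et al. (2014) address both by replaying the algorithm on an enlarged resample of the log. Their main theorem says that the fluctuations can be estimated at speed $1/T$, although the mean is only estimated at speed $1/\sqrt T$. The theorem leaves three points open:

1. It concerns fixed policies. Its authors suggest that smoothness assumptions might allow an extension to learning algorithms, but they prove none.
2. It assumes that the quantity of interest has an expansion in powers of $T^{-1/2}$. This is delicate because click counts are integers.
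3. It gives no lower bound and does not track the number of actions.

We resolve these points for smooth learning algorithms. The bounds hold for finite samples, let the log size and the horizon differ, and do not depend on the context space. They also locate the amount of feedback at which the fast rate is lost by every method. We treat UCB, which is not smooth, separately. The paper is theoretical and reports no experiments.

## 2. Background on bandits and notations

### 2.1 Contextual bandits

Let $\mathcal X$ be a measurable space and $\mathcal D$ a distribution on $\mathcal X\times\{0,1\}^K$. In each round a context and a reward vector are drawn from $\mathcal D$. The player sees the context $x$, chooses an action $a$, and observes the reward $r$ of that action only. The triple $z=(x,a,r)$ is a *record*, and $\mathcal Z$ is the set of records.

An algorithm $A$ is a sequence of action probabilities $\pi_t(a\mid x,h)$, where $1\le t\le T$ and $h\in\mathcal Z^{t-1}$ is the history. It may depend on $T$. The log $S=(Z_1,\dots,Z_n)$ consists of independent records whose actions were chosen uniformly. We write $Q$ for their law. Nicol et al. take $n=T$.

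### 2.2 Evaluation

Let $G$ be the total reward of $A$ in $T$ live rounds and $\sigma$ its standard deviation. The law of $G/T$ is denoted $CTR_A(T)$. We estimate:

- its mean $g=\mathbb EG/T$;
- its standard deviation $\sigma/T$;
- the $\alpha$-quantile $q_\alpha$ of $G/T-g$;
- the standardized distribution function $F(y)=\Pr\big((G+J-\mathbb EG)/\sigma\le y\big)$.

Here $J$ is an independent uniform variable on $[-1/2,1/2]$. Remark 1 explains why this continuity correction is needed. The last three quantities play the role of the quality assessment $\xi(CTR_A(T))$ of Nicol et al.

## 3. The learning issue with replay methodologies

Replay (Langford et al., 2008; Li et al., 2011) keeps a logged record when the algorithm selects the logged action. It thus simulates only about $n/K$ rounds. Dudík et al. (2012) and Mandel et al. (2016) obtain longer simulated histories from the same log. BRED reaches any horizon by reusing records.

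For a fixed policy, reuse is easy to analyze because the simulated total is binomial. A learning algorithm raises two difficulties. It may meet the same record several times and fit its noise. In addition, an early reward changes later decisions, so an error in the simulated environment can be amplified.

Later work on the bootstrap in off-policy evaluation treats fixed target policies (Kostrikov and Nachum, 2020; Hao et al., 2021; Wang et al., 2026). The closest result for learning algorithms is that of Praharaj et al. (2026). They fit a simulator of a non-contextual bandit and give asymptotically valid intervals for the mean reward of an arbitrary algorithm. Their normal approximation keeps the horizon fixed, and it concerns the mean rather than the law of a deployment. Zhang et al. (2022) use smoothness of the policy for first-order inference after adaptive sampling, and Austern and Syrgkanis (2020) study bootstrap limits of stable statistics. Asymptotic expansions are available for martingales (Mykland, 1992) and for batched bandits (Park and Yoshida, 2023). We know of no earlier $O(1/T)$ guarantee for the replayed reward distribution of an algorithm that is still learning.

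## 4. Bootstrapped replay for smooth learners

We make two changes to BRED. Each run stops after exactly $T$ accepted records, as in Li et al. (2011), instead of after $KT$ draws. Also, we do not use the optional jittering of contexts.

> **Algorithm 1 (BRED with a fixed horizon).**
> *Input:* an algorithm $A$, a log $S$, and integers $T$ and $B$.
>
> Repeat $B$ times, starting each time from the empty history $h$:
> 1. For $t=1,\dots,T$, draw records $(x,a,r)$ from $S$ with replacement, accepting each with probability $\pi_t(a\mid x,h)$. Append the first accepted record to $h$.
> 2. Store the total reward $G^*$ of $h$.
>
> *Output:* the quantities of Section 2.2, computed from the empirical law of $G^*$.

The estimates $\hat g,\hat\sigma,\hat q_\alpha,\hat F$ refer to the limit $B\to\infty$, that is, to the law of $G^*$ given $S$. They are arbitrary when undefined.

For a function $f$ of a history, let $D_if$ be the change in $f$ when the $i$-th record is replaced by another, and let $D_I=\prod_{i\in I}D_i$. Write $[f]_j$ for the supremum of $|D_If|$ over all histories, replacements and sets $I$ of size $j$. Thus $[f]_0=\sup|f|$. We set $[f]_j=0$ if the history has fewer than $j$ records.

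**Definition.** An algorithm is *$(M,\rho)$-smooth* if $\pi_t(a\mid x,h)=\pi_0(a\mid x)\,e^{\ell_t(h,x,a)}$ for some fixed policy $\pi_0$, and the following two conditions hold.

- **(S1)** $[\ell_t(\cdot,x,a)]_j\le Mt^{-j}$ for all $x,a$ and $0\le j\le5$.
- **(S2)** Let $4\gamma_t$ be the largest oscillation (supremum minus infimum) in $(x,a)$ of a first difference $D_i\ell_t$. Then for $0\le t_1<t_2\le T$,
$$\sum_{t_1<t\le t_2}\gamma_t\le M+\rho\log\frac{t_2+1}{t_1+1}.$$

We call $\rho$ the *memory exponent*. As in differential privacy (Dwork et al., 2006), the conditions limit the effect of a record on log-probabilities. They involve the algorithm only, not $\mathcal D$. Every fixed policy, deterministic or not, is $(0,0)$-smooth. Section 6 gives learning examples.

For a finite positive measure $\nu$ on $\mathcal Z$, consider the process whose $t$-th record has conditional law
$$p_t(dz\mid h)=\frac{e^{\ell_t(h,z)}\,\nu(dz)}{\int e^{\ell_t(h,z')}\,\nu(dz')}.\tag{1}$$
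The live game is the case $\nu=\nu_*:=K\pi_0Q$. Algorithm 1 is the case $\nu=\hat\nu:=n^{-1}\sum_iK\pi_0(Z_i)\delta_{Z_i}$. So we must understand how the law of $G$ depends on $\nu$.

## 5. Theoretical analysis

Assume that the click rate of $\pi_0$ lies in $[\kappa,1-\kappa]$ for some $\kappa>0$. Let $\mathcal N$ be the convex set of positive measures that give mass in $[\kappa/2,2]$ to both $\{r=0\}$ and $\{r=1\}$.

For $\nu\in\mathcal N$ and a signed measure $\dot\nu$ with total variation norm $\|\dot\nu\|_{\rm TV}\le1$, let $\partial$ denote differentiation at $\tau=0$ along $\nu+\tau\dot\nu$. Formula (1) still makes sense for these signed measures when $\tau$ is small. Our functionals are built from finitely many integrals against (1). They are smooth in $\tau$, and their first derivative is the integral of a bounded function against $\dot\nu$. Call such a functional $\Psi$ *$L$-regular* if $|\partial\Psi|\le L$ and $|\partial^2\Psi|\le L$ for all $\nu$ and $\dot\nu$.

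We begin with a general resampling bound. Its proof uses the martingale decomposition of Jourdain and Tse (2020).

**Theorem 1.** *There is an event $\Omega$, on which $\hat\nu\in\mathcal N$, with $\Pr(\Omega^c)\le4e^{-cn/K}$ and the following property. For every $L$-regular $\Psi$ and $2\le p\le n/K$,*
$$\big\|(\Psi(\hat\nu)-\Psi(\nu_*))\mathbf 1_\Omega\big\|_{L^p}\le CL\sqrt{pK/n}.$$
*The constants depend only on $\kappa$.*

*Proof.* We use the inequality of Freedman (1975): a martingale with increments bounded by $R$ and total conditional variance at most $v$ ever exceeds $y$ with probability at most $\exp(-y^2/(2v+2Ry))$. Its $L^p$ norm is therefore at most $C(\sqrt{pv}+pR)$.

The measures $\Delta_i=K\pi_0(Z_i)\delta_{Z_i}-\nu_*$ are independent and centered. They satisfy $\|\Delta_i\|_{\rm TV}\le2K$ and $\mathbb E\|\Delta_i\|_{\rm TV}^2\le4K$. The measures $\nu_i=\nu_*+n^{-1}\sum_{j\le i}\Delta_j$ are positive and lead from $\nu_*$ to $\hat\nu$. Let $\Omega$ be the event that all of them lie in $\mathcal N$. Freedman's inequality, applied to the masses of $\{r=0\}$ and $\{r=1\}$, bounds $\Pr(\Omega^c)$.

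On $\Omega$, Taylor's formula on each segment $[\nu_{i-1},\nu_i]$ gives
$$\Big|\Psi(\hat\nu)-\Psi(\nu_*)-\frac1n\sum_i\mathbf 1_{\{\nu_{i-1}\in\mathcal N\}}\Psi'(\nu_{i-1})\Delta_i\Big|\le\frac L{2n^2}\sum_i\|\Delta_i\|_{\rm TV}^2\le\frac{LK}n\big(\hat\nu(\mathcal Z)+1\big)\le\frac{5LK}n.$$
The normalized sum on the left is a martingale with $R=2LK/n$ and $v=4L^2K/n$. Apply the moment bound to its real and imaginary parts. ∎

We can now state the main result.

**Theorem 2.** *Suppose that:*

- *$A$ is $(M,\rho)$-smooth with $\rho<1/2$;*
- *the click rate of $\pi_0$ lies in $[\kappa,1-\kappa]$.*

*Fix $\alpha\in(0,1)$ and $\beta\in(\rho,1/2)$ with $\beta\ne1/3$. For $\delta\in(0,1)$, put*
$$\varepsilon=\sqrt{K\log(8/\delta)/n},\qquad\lambda_T=T^{-1/2}+T^{3\beta-3/2}.$$
*There is $C=C(M,\rho,\beta,\kappa,\alpha)$ such that, if $T\ge C$ and $n\ge CK\log(8/\delta)$, then with probability at least $1-\delta$,*
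$$|\hat g-g|\le C\varepsilon,\qquad\frac{|\hat\sigma-\sigma|}T\le\frac{C\varepsilon}{\sqrt T},\qquad|\hat q_\alpha-q_\alpha|\le C\Big(\frac\varepsilon{\sqrt T}+\frac1T\Big),$$
$$\sup_y|\hat F(y)-F(y)|\le C\Big(\varepsilon\lambda_T+\frac1T\Big).$$
*In particular, for $n=T$ and fixed $\delta$, the errors on $\sigma/T$ and $q_\alpha$ are $O(\sqrt K/T)$. If $\rho<1/3$, so is the error on $F$.*

The plan is as follows. We first show that conditional expectations remain smooth in both the history and $\nu$. We then show that the characteristic function of the standardized reward is within $O(\lambda_T)$ of the Gaussian one, together with its first two derivatives in $\nu$. Since the Gaussian term does not depend on $\nu$, Theorem 1 yields an error $\varepsilon\lambda_T$. Fourier inversion completes the argument.

*Proof.* Fix $\nu\in\mathcal N$ and $\dot\nu$. Constants depend only on the parameters listed in the theorem, and $T$ is large.

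**Step 1: a calculus of differences.** For $f$ depending on $\nu$ and on $h\in\mathcal Z^t$, set
$$x_{jk}(f)=(t+1)^j[\partial^kf]_j,\qquad\|f\|_m=\max\{x_{jk}(f):k\le2,\ j+k\le m\},\qquad m\le5.$$
Let $\|f\|_m^\circ$ be the same maximum restricted to $j\ge1$. Let $\|f\|_m'=\sup_z\|f(\cdot,z)\|_m$ be the norm with the last record frozen. We have
$$\|f_1f_2\|_m\le C\|f_1\|_m\|f_2\|_m,\qquad\|\Phi(f)\|_m\le C(1+\|f\|_m)^m\max_{i\le m}\sup|\Phi^{(i)}|,\tag{2}$$
where the supremum is over the convex hull of the range of $f$. The first bound is Leibniz's rule. For the second, interpolate the values of $f$ multilinearly on $[0,1]^I$, write $D_I\Phi(f)$ as the integral of a mixed derivative, and apply the chain rule.

The denominator in (1) is at least $\kappa e^{-M}$. So (S1) and (2) give
$$\|\partial^kD_Ip_t\|_{\rm TV}\le Ct^{-|I|}\qquad(k\le2,\ |I|+k\le5).\tag{3}$$
For a first difference we have the sharper bound
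$$\|D_ip_t\|_{\rm TV}\le2\gamma_t.\tag{4}$$
Indeed, tilt $p_t$ by $e^{yD_i\ell_t}$ for $0\le y\le1$. The derivative of the probability of a set is the covariance of its indicator with $D_i\ell_t$, which is at most $\gamma_t$ in absolute value.

Write $P_tf(h)=\int f(h,z)\,p_t(dz\mid h)$. From (3) and the identity $(f-P_tf)(h,z)=\int(f(h,z)-f(h,z'))\,p_t(dz'\mid h)$, we get
$$\|P_tf\|_m\le C\|f\|_m',\qquad\|f-P_tf\|_{m-1}'\le\frac Ct\|f\|_m^\circ.\tag{5}$$

For a sequence of operators, write $\mathcal K_{s,t}=\mathcal K_{s+1}\cdots\mathcal K_t$. The following lemma controls such products. It is proved in the supplementary material.

**Lemma 1.** *Let $m\le5$ and $t_1\le t_2$.*

*(a) For $t_1<t\le t_2$, let $\mathcal K_tf=P_t(b_tf)$, where*
$$|b_t|\le1,\qquad\|b_t-1\|_m'\le C\zeta_t,\qquad\|P_tb_t-1\|_m\le C\zeta_t^2.$$
*Assume $0\le\zeta_t\le C$ and $\sum\zeta_t/t\le C$. Put $\theta_t=\max(1/2,\sup|b_t|)$ and $\Lambda=2+\sum\zeta_t^2$. Then*
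$$\|\mathcal K_{t_1,t_2}f\|_m\le\Lambda^C\Big(\prod_t\theta_t\Big)\|f\|_m.$$

*(b) We have $\|P_{t_1,t_2}f\|_m\le C\|f\|_m$ and $\|P_{t_1,t_2}f\|_m^\circ\le C\big(\frac{t_1+1}{t_2+1}\big)^{1-\beta}\|f\|_m$.*

**Step 2: mean and variance.** Put $w_t=(T/t)^\beta$. Then
$$\sum_tw_t^2\le CT,\qquad\sum_tw_t^3\le CT^{3/2}\lambda_T,\qquad\sum_tw_t/t\le CT^\beta.$$
The expected future reward is $V_s=\sum_{t>s}P_{s,t-1}(P_tr)$, and $\|P_tr\|_5\le C$. Lemma 1(b) gives $\|V_0\|_5\le CT$ and, for $s\ge1$,
$$\|V_s\|_5^\circ/s\le Cs^{-\beta}\sum_{s<t\le T}t^{\beta-1}\le C(w_s-1).\tag{6}$$
The martingale differences $d_t=r_t+V_t-V_{t-1}$ sum to $G-\mathbb EG$. Since $V_{t-1}=P_t(r+V_t)$, (5) and (6) give $\|d_t\|_4'\le Cw_t$. Hence $v_t=P_td_t^2$ satisfies $\|v_t\|_4\le Cw_t^2$.

The future variance is $U_s=\sum_{t>s}P_{s,t-1}v_t$, with $U_0=\sigma^2$. Lemma 1(b) gives $\|U_s\|_4\le CT$ and, for $s\ge1$,
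$$\|U_s\|_4^\circ/s\le Cs^{-\beta}\sum_{t>s}t^{\beta-1}w_t^2\le Cw_s^2.$$
Thus $\tilde d_t=U_t-P_tU_t$ satisfies $\|\tilde d_t\|_3'\le Cw_t^2$. Note that $U_t-U_{t-1}=\tilde d_t-v_t$.

By (6), there is a constant $\eta\in(0,1/2)$ such that $[V_t]_1\le1/4$ in the final window $W=\{t:(1-\eta)T<t\le T\}$. Under $p_t$, each reward value has probability at least $c$. For $t\in W$, two conditionally independent copies of $d_t$ therefore differ in absolute value by an amount in $[3/4,5/4]$ with probability at least $c$. Consequently,
$$v_t\ge c,\qquad|P_te^{iud_t}|\le e^{-cu^2}\qquad(t\in W,\ |u|\le\pi).\tag{7}$$
So $cT\le\sigma^2\le CT$. By (2), both $g$ and $\sigma/\sqrt T$ are $C$-regular, and $\|\sqrt T/\sigma\|_4\le C$.

**Step 3: low frequencies.** Let $\chi(\omega)=\mathbb Ee^{i\omega(G-\mathbb EG)/\sigma}$. Fix $\omega$ and put $u=\omega/\sigma$, which depends on $\nu$. Put $\zeta_t=|u|w_t$ and $\phi_t=P_te^{iud_t}$, and define
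$$\mathcal L_tf=P_t(e^{iud_t}f),\qquad\mathcal M_tf=\phi_tP_tf,\qquad\mathcal E_t=\mathcal L_t-\mathcal M_t.$$
Then $\chi(\omega)=\mathcal L_{0,T}1$.

Whenever $\zeta_t\le C$, the exponential series and $P_td_t=0$ give $\|e^{iud_t}-1\|_4'\le C\zeta_t$ and $\|\phi_t-1\|_4\le C\zeta_t^2$. So both $\mathcal L_t$ and $\mathcal M_t$ have the form required in Lemma 1(a), for $m\le4$. For $\mathcal M_t$ with $t\in W$ and $|u|\le\pi$, (7) gives $\theta_t\le e^{-cu^2}$. Since $\mathcal E_tf=P_t[(e^{iud_t}-1)(f-P_tf)]$, (5) gives
$$\|\mathcal E_tf\|_{m-1}\le C\frac{\zeta_t}t\|f\|_m.\tag{8}$$
We also have the telescoping identity
$$\mathcal L_{t_1,t_2}=\mathcal M_{t_1,t_2}+\sum_{t_1<s\le t_2}\mathcal L_{t_1,s-1}\,\mathcal E_s\,\mathcal M_{s,t_2}.\tag{9}$$

Now suppose $|\omega|\le\log T$. Then $\zeta_t\le1$, $\Lambda\le C(1+\omega^2)$ and $\sum\zeta_t/t\le CT^{\beta-1/2}\log T$. Following Lindeberg's replacement method, set $\psi_t=e^{-u^2U_t/2}$ and $E_t=\mathcal L_t\psi_t-\psi_{t-1}$. Then
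$$R(\omega):=\chi(\omega)-e^{-\omega^2/2}=\sum_t\mathcal L_{0,t-1}E_t,$$
where
$$E_t=\psi_{t-1}P_t(e^{y_t}-1),\qquad y_t=iud_t-\tfrac{u^2}2(\tilde d_t-v_t).$$
We have $P_ty_t=u^2v_t/2$ and $\|P_ty_t^2+u^2v_t\|_3\le C\zeta_t^3$. The second-order terms cancel, so $\|P_t(e^{y_t}-1)\|_3\le C\zeta_t^3$. Also $U_{t-1}\ge c\,|W\cap[t,T]|$ by (7). With (2), this gives
$$\|E_t\|_3\le\Lambda^C\zeta_t^3\,e^{-cu^2|W\cap[t,T]|}.$$

Apply (9) to $\mathcal L_{0,t-1}E_t$. By Lemma 1(a), the first term gains a factor $e^{-cu^2|W\cap[1,t-1]|}$, so its total decay is $e^{-c\omega^2}$. The other terms are bounded by Lemma 1(a) and (8). Summing over $t$,
$$\|R(\omega)\|_2\le C\lambda_T|\omega|^3(1+|\omega|)^C\big(e^{-c\omega^2}+T^{\beta-1/2}\log T\big).$$
Since $\beta<1/2$ and $|\omega|\le\log T$, the last factor absorbs any fixed power of $1+|\omega|$. Hence
$$|\partial^kR(\omega)|\le C\lambda_T\frac{|\omega|^3}{(1+|\omega|)^6}\qquad(k=0,1,2,\ |\omega|\le\log T).\tag{10}$$

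**Step 4: high frequencies.** Suppose $\log T\le|\omega|\le\pi\sigma$. Consider the last $N=\lceil u^{-2}\log^{3/2}T\rceil$ rounds. They lie in $W$, because $N\le1+CT/\sqrt{\log T}$. Over these rounds,
$$\zeta_t\le C,\qquad\Lambda\le C\log^{3/2}T,\qquad\sum\zeta_t/t\le CT^{-1/2}\log T.$$

Expand $\mathcal L_{T-N,T}1$ by using (9) three times. The terms with at most two factors $\mathcal E$ contain at least $N-2$ factors $\mathcal M$. They total at most $\Lambda^Ce^{-c\log^{3/2}T}$. The remaining terms contain three factors $\mathcal E$. Starting from $\|1\|_3=1$ and losing one order at each use of (8), they total at most $T^{-3/2}\log^CT$ in supremum norm. The earlier operators $\mathcal L_t$ do not increase that norm. Therefore
$$|\chi(\omega)|\le T^{-5/4}\qquad(\log T\le|\omega|\le\pi\sigma).\tag{11}$$

**Step 5: inversion.** The characteristic function of $F$ is $\tilde\chi(\omega)=\chi(\omega)\operatorname{sinc}(\omega/2\sigma)$, where $\operatorname{sinc}y=(\sin y)/y$. We claim that
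$$\int_{\mathbb R}\big|\tilde\chi(\omega)-\chi(\omega)\mathbf 1_{\{|\omega|\le\log T\}}\big|\frac{d\omega}{|\omega|}\le\frac CT.\tag{12}$$
By (10) and (11), $\int_{-\pi\sigma}^{\pi\sigma}|\omega\chi(\omega)|\,d\omega\le C$. We split the integral in (12) into three ranges.

- For $|\omega|\le\log T$, use $|1-\operatorname{sinc}(\omega/2\sigma)|\le C\omega^2/T$.
- For $\log T<|\omega|\le\pi\sigma$, use (11).
- For $\omega=2\pi k\sigma+\omega'$ with $k\ne0$ and $|\omega'|\le\pi\sigma$, integrality of $G$ gives $|\chi(\omega)|=|\chi(\omega')|$. Also $|\operatorname{sinc}(\omega/2\sigma)|\le|\omega'/\omega|$. The $k$-th period thus contributes at most $C/(k^2T)$.

This proves (12). On $\Omega$ it holds for both $\nu_*$ and $\hat\nu$, so the inversion formula gives
$$\sup|\hat F-F|\le\frac CT+\int_{|\omega|\le\log T}|\hat R(\omega)-R(\omega)|\frac{d\omega}{|\omega|}.$$
Take $p=\log(8/\delta)$. By Theorem 1, (10) and Minkowski's inequality, the integral has $L^p$ norm at most $C\varepsilon\lambda_T$ on $\Omega$. Theorem 1 also applies to $g$ and $\sigma/\sqrt T$. By Markov's inequality, each of these three errors exceeds $e$ times its $L^p$ bound with probability at most $\delta/8$. Since $\Pr(\Omega^c)\le\delta/2$, the bounds on $g$, $\sigma$ and $F$ follow.

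It remains to treat $q_\alpha$. On the cell of width $1/\sigma$ around $y_k=(k-\mathbb EG)/\sigma$, the density of $F$ equals
$$\sigma\Pr(G=k)=\frac1{2\pi}\int_{-\pi\sigma}^{\pi\sigma}e^{-i\omega y_k}\chi(\omega)\,d\omega.$$
By (10) and (11), this density converges to the standard normal density, uniformly on $\mathbb R$ and over $\mathcal N$. So $F^{-1}(\alpha)$ and $\hat F^{-1}(\alpha)$ lie in a fixed interval on which both densities are bounded below. They therefore differ by at most $C\sup|\hat F-F|$. Finally, $|Tq_\alpha-\sigma F^{-1}(\alpha)|\le1/2$, and the same holds with hats. This gives $T|\hat q_\alpha-q_\alpha|\le C(\varepsilon\sqrt T+1)$. ∎

The next theorem shows that no other method improves the rate or the thresholds.

**Theorem 3.** *Let $n\ge K\ge2$. In each case below there are constants $M$ and $c>0$ and, for every large $T$, an $(M,\rho)$-smooth algorithm with the following property. Every estimator makes at least the stated error, with probability at least $1/4$, in some environment where $\pi_0$ has click rate in $[1/4,3/4]$.*

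*(a) For a fixed policy, the error on each of $\sigma/T$, $q_\alpha$ (with $\alpha\ne1/2$) and $F$ is at least $c\sqrt{K/(nT)}$.*

*(b) If $1/3<\beta<\min(\rho,1/2)$, the error on $F$ is at least $c\sqrt{K/n}\;T^{3\beta-3/2}$.*

*(c) If $1/2<\beta<\min(\rho,1)$, the error on $\sigma/T$ is at least $c\sqrt{K/n}\;T^{\beta-1}$.*

Errors on $F$ are in supremum norm. Part (a) matches the fast rate of Theorem 2 whenever $CK\le n\le KT$. For $n=T$ and $\rho<1/2$, the optimal exponent of $1/T$ for estimating $F$ is $\min(1,2-3\rho)$.

*Proof.* We use environments without contexts. Actions 1 and 2 have click probabilities $\mu$ and $1-\mu$, and the other actions are never clicked.

Write $\mu=\sin^2\vartheta$. The Hellinger affinity between the laws of one record under $\vartheta$ and $\vartheta'$ is at least $1-(\vartheta-\vartheta')^2/K$. Any interval of values of $\mu$ can thus be cut into $N\le C\sqrt{n/K}$ steps such that, for neighboring values, the probability of any event of the log differs by at most $1/2$. If the target differs by $\Delta$ between the endpoints, it differs by at least $\Delta/N$ between two neighbors. By Le Cam's two-point argument, every estimator errs by at least $\Delta/2N$, with probability at least $1/4$, at one of them. It remains to bound $\Delta$ from below.

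(a) Always play action 1, and compare $\mu=1/4$ with $\mu=1/2$. The values of $\sigma/T$ differ by at least $c/\sqrt T$. So do those of $q_\alpha$, by the central limit theorem. For $F$ we use the lattice Edgeworth expansion (Feller, 1971, XVI.4). For Bernoulli summands of skewness $\varsigma$, it gives $F(0)=\frac12+\varsigma/(6\sqrt{2\pi T})+o(T^{-1/2})$. The two skewnesses differ, which proves (a).

(b), (c) We use a smoothed elephant random walk (Schütz and Trimper, 2004). The martingale representation and moment recursions of that walk are classical; see Bercu (2018) and Hayashi et al. (2022). Murahara and Tokumitsu (2026) give its Edgeworth expansions.

Fix $\mu_0\in(0,1/2)$ with $\beta(1-\mu_0)<1/2$, and let $t_0=\lceil\log^2T\rceil$. The algorithm uses only actions 1 and 2, and $\pi_0$ is uniform on them. In the first $t_0$ rounds it plays action 1 with probability $\mu_0$. Afterwards it does so with probability
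$$\tfrac12+\beta\,\psi(Y_{t-1}/t),\qquad\text{where }Y_t=\sum_{s\le t}r_s-\mu_0t_0-\frac{t-t_0}2.$$
Here $\psi$ is smooth, equals the identity on $[-\eta,\eta]$, and satisfies $|\psi|\le2\eta$ and $|\psi'|\le1$. Condition (S1) follows from (2). One record changes the log-odds by at most $4\beta/((1-16\eta^2)t)$. So $\gamma_t\le\rho/t$ for small $\eta$, which gives (S2).

At $\mu=1/2$, the total $G$ is binomial, with $\sigma=\sqrt T/2$ and no skewness. At $\mu=1$, the reward indicates whether action 1 was played. Consider first the linear chain in which $\psi$ is the identity; the choice of $\mu_0$ keeps its probabilities in $[0,1]$. There $Y_t$ is a sum of bounded martingale differences with deterministic weights at most $C(t/\max(s,t_0))^\beta$, for $s\le t$. The squared weights sum to at most $Ct^2/t_0$, and to at most $Ct$ if $\beta<1/2$.

By Azuma's inequality, $|Y_t|\le\eta t$ for all $t_0\le t\le T$, except with probability $2Te^{-ct_0}$. Outside that event the linear chain can be coupled exactly with the algorithm. Their first three moments thus agree up to $o(1)$.

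For the linear chain, $\mathbb EY_t=0$, and for $t>t_0$,
$$\mathbb EY_t^2=\Big(1+\frac{2\beta}t\Big)\mathbb EY_{t-1}^2+\frac14,\qquad\mathbb EY_t^3=\Big(1+\frac{3\beta}t\Big)\mathbb EY_{t-1}^3.$$
Both moments are at least $ct_0$ at time $t_0$.

If $\beta>1/2$, it follows that $\sigma\ge cT^\beta/\log T$. So $\Delta\ge cT^{\beta-1}/\log T$ in case (c).

If $1/3<\beta<1/2$, then $\sigma^2$ is of order $T$ and the standardized third moment is at least $cT^{3\beta-3/2}/\log T$. Adding $J$ does not change that moment. At both endpoints, the standardized variable is bounded by $C\sqrt T$, and it exceeds $\log T$ in absolute value with probability smaller than any power of $T$. Integrating by parts, the two third moments differ by at most $C\Delta\log^3T+O(1/T)$. So $\Delta\ge cT^{3\beta-3/2}/\log^4T$ in case (b).

Running the construction with a slightly larger $\beta$ removes the logarithms. ∎

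*Remark 1.* The correction $J$ cannot be dropped from $F$. A standardized binomial law has an atom of mass at least $c/\sqrt T$, whose position moves with $\mu$. Arbitrarily close values of $\mu$ therefore give distribution functions at distance at least $c/\sqrt T$, and no log size permits a smaller worst-case error. This obstacle is classical for the bootstrap of a mean (Singh, 1981), and so is smoothing as a remedy (Lahiri, 1993).

*Remark 2.* The quantile $q_\alpha$ describes how a deployment fluctuates around its own mean. It is not a confidence bound for $g$, and an uncentered quantile inherits the error of $\hat g$. Note also that our constants can grow quickly with $M$. The stated dependence on $K$ is for fixed $M$.

## 6. Guarantees in realistic settings

### 6.1 Softmax learners

Consider first an algorithm that spreads its learning over the whole horizon:
$$\vartheta_t=\vartheta_{t-1}+\frac1TH(\vartheta_{t-1},z_t),\qquad\pi_t(a\mid x,h)\propto\pi_0(a\mid x)\,e^{f(\vartheta_{t-1},x,a)}.$$
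Assume that $H$, $f$ and their first five derivatives in $\vartheta$ are bounded. Softmax policy gradient with a smooth score and step size proportional to $1/T$ has this form. Plain replay on $T$ records sees only about a fraction $1/K$ of its learning path.

Such an algorithm has $\rho=0$, however large the bound on $H$. To see this, interpolate $H(\cdot,z_i)$ linearly to $H(\cdot,z_i')$ for each $i\in I$. The mixed derivative of $\vartheta_t$ in the interpolation parameters satisfies a linear recursion with factor $1+O(1/T)$. By induction on $|I|$, the forcing term is $O(T^{-|I|})$ at rounds in $I$ and $O(T^{-|I|-1})$ at other rounds. The derivative is therefore $O(T^{-|I|})$. The chain rule then gives (S1) and $\gamma_t\le C/T$, so all the fast rates of Theorem 2 apply.

An example that needs neither a horizon nor a finite-dimensional parameter is
$$\pi_t(a\mid x,h)\propto\pi_0(a\mid x)\exp\Big(\frac\rho t\sum_{s<t}k(x,a,z_s)\Big),$$
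where $k$ is any measurable function with values in $[0,1]$. The chain rule gives (S1). One record changes $\ell_t$ by at most $2\rho/t$, so $\gamma_t\le\rho/t$.

### 6.2 UCB

UCB (Auer et al., 2002) plays each action once. In round $t$ it then maximizes the empirical mean plus $\sqrt{2\log t/N}$, where $N$ is the number of earlier plays of the action. We break ties by a fixed rule. UCB is not smooth, and comparing it directly with the best action loses a factor $\log T$. This loss can be avoided because early mistakes are almost independent of the final total.

**Theorem 4.** *Let $A$ be UCB. Suppose that the best action is unique and has click probability in $(0,1)$. There is a constant $C$, depending on $K$ and the click probabilities, such that if $n\ge C\log(8/\delta)$, then with probability at least $1-\delta$,*
$$\frac{|\hat\sigma-\sigma|}T+\int_0^1|\hat q_\alpha-q_\alpha|\,d\alpha\le C\Big(\sqrt{\frac{\log(8/\delta)}{nT}}+\frac1T\Big).$$

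The proof is in the supplementary material.

## 7. Conclusion

Bootstrapped replay keeps its $O(1/T)$ accuracy while the evaluated algorithm learns, provided that the algorithm is smooth and its feedback is not too strong. The limits are $\rho=1/2$ for the standard deviation and $\rho=1/3$ for the standardized distribution. They apply to every evaluation method.

Several questions remain. We have not determined the exact rates at the two thresholds, or whether five orders of smoothness are needed. Our results also do not cover standard Thompson sampling or LinUCB with a hard maximum. For LinUCB, jittering the contexts might supply the missing smoothness.

## Supplementary material

### Proof of Lemma 1

Order the pairs $(j,k)$ by increasing $k$, then by increasing $j$, and write $\prec$ for this order. Let $|I|=j$. Leibniz's rule expresses $\partial^kD_I\mathcal K_tf$ as the sum, over $I'\subseteq I$ and $l\le k$, of
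$$\binom kl\int\partial^{k-l}D_{I\setminus I'}f(\cdot,z)\;\partial^lD_{I'}(b_tp_t)(dz).$$
In each factor, the undifferenced records are held at one of their two values.

The term with $I'=\emptyset$ and $l=0$ is at most $\theta_t[\partial^kf]_j$. In every other term, add and subtract the value of the integrand at a fixed $z$. The measure $b_tp_t$ has total mass $P_tb_t$. So, with $i=|I'|$, the term is at most
$$C\zeta_t^2t^{-i}[\partial^{k-l}f]_{j-i}+Ct^{-i}[\partial^{k-l}f]_{j-i+1}.$$
Both index pairs have total order at most $j+k$. Both precede $(j,k)$, except the second one when $i=1$ and $l=0$.

For those $j$ exceptional terms, write $b_tp_t=p_t+(b_t-1)p_t$. By (4), the positive and negative parts of $D_{I'}p_t$ have equal mass, at most $\gamma_t$. The coefficient $C/t$ can therefore be replaced by $\gamma_t+C\zeta_t/t$.

Put $f_t=\mathcal K_{t,t_2}f/(\theta_{t+1}\cdots\theta_{t_2})$. Since $\gamma_t\le C/t$ and $1-\theta_t\le C\zeta_t$, we have $\gamma_t/\theta_t\le\gamma_t+C\zeta_t/t$. Thus
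$$x_{jk}(f_{t-1})\le\Big(\frac t{t+1}\Big)^j\Big(1+j\gamma_t+\frac{C\zeta_t}t\Big)x_{jk}(f_t)+\Sigma_t,$$
where
$$\Sigma_t=C\sum_{(j',k')\prec(j,k)}\Big(\zeta_t^2+\frac{\mathbf 1_{\{j'\ge1\}}}t\Big)x_{j'k'}(f_t)$$
and the sum is over pairs with $j'+k'\le m$. Normalize $\|f\|_m=1$. Iterating, and using (S2) and $\sum\zeta_t/t\le C$, gives
$$x_{jk}(f_s)\le C\Big(\frac{s+1}{t_2+1}\Big)^{j(1-\rho)}+C\sum_{s<t\le t_2}\Big(\frac{s+1}{t+1}\Big)^{j(1-\rho)}\Sigma_t.\tag{13}$$

For (a), we prove by induction along $\prec$ that
$$\sup_sx_{jk}(f_s)\le\Lambda^C\qquad\text{and, if }j\ge1,\qquad\sum_s\frac{x_{jk}(f_s)}{s+1}\le\Lambda^C.$$
These bounds for the preceding pairs imply $\sum_t\Sigma_t\le\Lambda^C$. The first bound for $(j,k)$ then follows from (13). So does the second, because for $j\ge1$,
$$\sum_{s\le t}\frac1{s+1}\Big(\frac{s+1}{t+1}\Big)^{j(1-\rho)}\le C.$$
The number of pairs is bounded, so (a) follows.

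For (b), take $b_t=1$ and $\zeta_t=0$. The first claim is a case of (a). For the second, use induction over the pairs with $j\ge1$. The induction hypothesis gives $\Sigma_t\le Ct^{-1}((t+1)/(t_2+1))^{1-\beta}$. Substituting in (13),
$$x_{jk}(f_s)\le C\Big(\frac{s+1}{t_2+1}\Big)^{1-\beta}\Big(1+\sum_{t>s}\frac1t\Big(\frac{s+1}{t+1}\Big)^{\beta-\rho}\Big).$$
The last sum is bounded because $\beta>\rho$. ∎

### Proof of Theorem 4

Let $\mu_a$ be the click probabilities, with action 1 the best. All constants are uniform in a small neighborhood of $(\mu_a)$.

**Mistakes in a dyadic block.** We show that the number of plays of an action $a\ne1$ during rounds $[t,2t)$ has a bounded second moment. We may assume that $t$ is large. Put $\Delta=\mu_1-\mu_a$ and $b=\sqrt{2\log(t/2)}$. Let $S_a(N)$ be the sum of the first $N$ rewards of action $a$.

By Hoeffding's inequality, outside an event of probability $Ct^{-3}$,
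$$|S_{a'}(N)-N\mu_{a'}|\le b\sqrt N\qquad\text{for all actions }a'\text{ and all }N\le2t.$$
The exceptional event contributes $O(1/t)$ to the second moment, so we work outside it. Then the index of action 1 is at least $\mu_1$ throughout $[t/2,2t)$. In those rounds, another action can be played only while its count is at most $L=Cb^2$.

Let $\tau$ be the first round after $3t/4$ in which action 1 is played. Then $\tau<t$, and action 1 has been played at least $t/5$ times by then. Its index at $\tau$ is thus at most $\mu_1+Cb/\sqrt t$. Let $N_0\ge1$ be the count of $a$ at $\tau$. If $N_0>L$, then $a$ is not played in $[t,2t)$. Otherwise, comparing the two indices gives
$$S_a(N_0)+b\sqrt{N_0}\le N_0\mu_1+1.\tag{14}$$

Outside a further event of probability $CLt^{-1/4}$, we have $S_a(N)\ge N\mu_a-b\sqrt N/4$ for all $N\le L$. This event contributes at most $CL^3t^{-1/4}\le C$ to the second moment. Outside it, (14) implies $b/\sqrt{N_0}\le3\Delta/2$.

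A later play of $a$ before round $2t$, at count $N_0+k\le L$, requires
$$S_a(N_0+k)+\sqrt{2(N_0+k)\log(2t)}\ge(N_0+k)\mu_1.$$
The square root is at most $b\sqrt{N_0+k}+C\le b\sqrt{N_0}+3k\Delta/4+C$. Subtracting (14) gives
$$S_a(N_0+k)-S_a(N_0)\ge k\mu_a+k\Delta/4-C.$$
The rewards of $a$ not yet seen at the stopping time $\min(\tau,t)$ are independent with mean $\mu_a$. So this inequality has probability at most $Ce^{-ck}$, which proves the second moment bound.

**Gaussian approximation.** Generate the rewards from independent uniform variables $\xi_t$ as $r_t=\mathbf 1\{\xi_t\le\mu_{a_t}\}$, and put $r_t^*=\mathbf 1\{\xi_t\le\mu_1\}$. Then $G=\sum_tr_t^*-\sum_iR_i$, where $R_i$ is the sum of $r_t^*-r_t$ over $[2^i,2^{i+1})\cap[1,T]$. We have just shown that $\mathbb ER_i^2\le C$. Since $R_i$ is independent of the later $\xi_t$,
$$\Big|\operatorname{Cov}\Big(\sum_tr_t^*,R_i\Big)\Big|\le C2^{i/2}.$$
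Also $\operatorname{Var}(\sum_iR_i)\le C\log^2(2T)$. With $v=\mu_1(1-\mu_1)$, it follows that $\sigma^2=Tv+O(\sqrt T)$, so $\sigma=\sqrt{Tv}+O(1)$.

Next we bound the Wasserstein distance $W_1$ between $G-\mathbb EG$ and the normal law $N(0,Tv)$. We use the mean central limit theorem of Esseen (1958). It states that a centered sum of i.i.d. variables, with variance $v$ and third absolute central moment $m_3$, is within $Cm_3/v$ in $W_1$ of the centered normal law with the same variance.

Dropping the centered $R_i$ with $2^{i+1}>T/2$ costs $O(1)$, as there are at most two of them. The centered sum of the $r_t^*$ over $t>T/2$ is then independent of the rest. Replace it by a Gaussian variable $\Gamma$, at cost $O(1)$. For a 1-Lipschitz function $f$, the function $\bar f(y)=\mathbb Ef(y+\Gamma)$ satisfies $|\bar f''|\le C/\sqrt T$.

Remove the remaining $\bar R_i=R_i-\mathbb ER_i$ one at a time, from last to first. At step $i$, the argument of $\bar f$ is $X+X'-\bar R_i$. Here $X$ is the centered sum of the $r_t^*$ over $[2^{i+1},T/2]$, and $X'$ collects the earlier terms, so that $\mathbb EX'^2\le C2^i$. Independence gives $\mathbb E[\bar f'(X)\bar R_i]=0$. The removal therefore changes the expectation by at most
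$$CT^{-1/2}\,\mathbb E\big[|\bar R_i|(|X'|+|\bar R_i|)\big]\le C2^{i/2}T^{-1/2}.$$
These costs sum to $O(1)$. A last use of Esseen's theorem gives $W_1(G-\mathbb EG,N(0,Tv))\le C$.

**Resampling.** UCB is deterministic and ignores contexts. Algorithm 1 therefore plays the same game with each $\mu_a$ replaced by the empirical click rate $\hat\mu_a$. By the Chernoff and Hoeffding bounds, with probability at least $1-\delta$,
$$\max_a|\hat\mu_a-\mu_a|\le C\sqrt{\log(8/\delta)/n}.$$
Under the assumption on $n$, the two approximations above then hold in the resampled game as well. The two Gaussian standard deviations differ by at most $C\sqrt{T\log(8/\delta)/n}$. Since $W_1$ is the integrated distance between quantile functions, dividing by $T$ completes the proof. ∎
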